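# Optimal PAC-Bayesian Generalization Bounds for Weighted Nuclear Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted nuclear 3-norm (N3) is a standard regularizer for knowledge graph completion, but its weighting was proposed without a learning guarantee. We determine, up to constant factors, the distribution-free sample complexity of learning order-$k$ tensors of bounded weighted nuclear $p$-norm under bounded Lipschitz losses, for every $p\ge2$ with $p>k-1$. For N3 with $n$ indices, norm $B$ and excess risk $\varepsilon$, it is $\Theta(nB^3/\varepsilon^4)$. Smoothing the weights improves this to $\Theta(nB^3/\varepsilon^3)$. The sample complexity is linear in $n$ if and only if $p\ge k$. The upper bounds contain no logarithmic factors, do not depend on the embedding dimension, and allow the weights to be computed from the training set. For matrices, they answer a question of Foygel, Salakhutdinov, Shamir and Srebro (2011). The proof replaces each embedding by one random scalar and then applies a PAC-Bayesian perturbation argument.

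## 1. Introduction

A knowledge graph can be stored as a partially observed tensor indexed by head entities, relations and tail entities. Models such as CP, DistMult and ComplEx complete this tensor with a trilinear score of three embeddings. They are often trained with thousands of dimensions and far more parameters than observed facts. Counting parameters therefore does not explain their performance.

Lacroix, Usunier and Obozinski [1] introduced the N3 regularizer, which penalizes the cubed $\ell_3$ norms of the embeddings in each training triplet. It is a variational form of the nuclear 3-norm, weighted by empirical frequencies. They justify this weighting "only by analogy with the matrix case", and we know of no later guarantee for it. How many samples does this norm require, and does the exponent 3 matter statistically?

The matrix case also has an unresolved question. For the smoothed weighted trace norm, Foygel et al. [2] proved an excess risk of $O(B\sqrt{n\log n/m})$ from $m$ samples. They asked whether empirical weights can remove the logarithm. For bounded losses they reduced $\log n$ to $\sqrt{\log n}$ in a transductive model and left the inductive case open.

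We answer both questions. We start from the approach of Lee, Hwang and Whang [3] to knowledge graph models. They fix a finite set of triplets, perturb a deterministic model, control the perturbed scores through the norms of individual entity and relation representations, and pay a KL divergence. Applied directly to N3 embeddings, Gaussian perturbation has a cost that grows with the dimension. We therefore first compress every embedding to a single random number, in a way that preserves all scores in expectation. Our contributions are as follows.

- We prove generalization bounds for weighted nuclear $p$-norms of every order. They hold for arbitrary sampling distributions, true or empirical weights, and sampling with or without replacement.
- We prove matching lower bounds against all learners. In particular, $p=3$ is the smallest exponent with linear sample complexity for triplets.
- We show that minimizing the N3-penalized loss attains the optimal rate $(B^3n/m)^{1/4}$, and that smoothing improves the exponent to $1/3$.
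- We obtain the optimal rate $B\sqrt{n/m}$ for the estimator of [2] under bounded losses, and show that boundedness cannot be dropped.

## 2. Tensor Completion under Arbitrary Sampling

Let $V_1,\dots,V_k$ be disjoint finite sets, called modes, with $k\ge2$ and $|V_j|=n_j$. Put $V=\bigcup_jV_j$ and $n=|V|$. A tuple is $e=(v_1,\dots,v_k)\in\prod_jV_j$, and a tensor is a real function $f$ on tuples. For a knowledge graph, $k=3$ and the modes are the relations and two copies of the entities.

Let $\mathcal D$ be a distribution on labeled tuples $(e,y)$, and let $(e_t,y_t)_{t\le m}$ be a training sample. For a loss $\ell$, the expected and empirical losses are

$$\mathcal L(f)=\mathbb E_{\mathcal D}\,\ell(f(e),y),\qquad \widehat{\mathcal L}(f)=\frac1m\sum_{t=1}^m\ell(f(e_t),y_t).$$

The indices within a tuple may depend on each other arbitrarily.

**Notation.** We write $\pi(v)$ for the probability that $v$ occurs in $e$, and $\hat\pi(v)$ for its frequency in the sample. Each is a probability vector on every mode. For such weights $\nu$, the smoothed weights are $\nu^\sharp(v)=\frac12(\nu(v)+1/n_j)$ for $v\in V_j$. For $U\subseteq V$, let $T(U)$ be the set of tuples with all indices in $U$. The $\sigma_t$ are independent uniform signs. Constants $C,c>0$, and those implicit in $\asymp$, depend only on $k$ and $p$.

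## 3. Weighted Nuclear Norms

### 3.1 The Norm and Its Exponents

**Definition 3.1 (Weighted Nuclear $p$-Norm [1, 4]).** For $2\le p<\infty$ and weights $\nu$,

$$\|f\|_{p,\nu}=\inf\ \sum_a\prod_{j=1}^k\Big(\sum_{v\in V_j}\nu(v)|u_v(a)|^p\Big)^{1/p}.$$

The infimum is over all dimensions $d$ and embeddings $u_v\in\mathbb R^d$ such that $f=f_u$, where $f_u(e)=\sum_{a\le d}\prod_ju_{v_j}(a)$.

This is a seminorm if some weights vanish. Our rates use the quantities

$$\alpha=\begin{cases}1/p,&p\le k,\\ \min\{\frac12,\,1-\frac{k-1}p\},&p\ge k,\end{cases}\qquad r=\frac1{1-\alpha},\qquad s=\max\Big\{1,\alpha+\frac kp\Big\},\qquad N=n^{1+(k-p)_+}.$$

Note that $1<r\le2$. If $p\ge k$, then $(k-1)r\le p$ and $\alpha\ge1/p$.

### 3.2 Existing Regularizers as Special Cases

Define the penalty

$$\Omega_\nu(u)=\frac1k\sum_v\nu(v)\|u_v\|_k^k.$$

By the AM–GM inequality, $\|f_u\|_{k,\nu}\le\Omega_\nu(u)$. Rescaling the factors shows that $\|f\|_{k,\nu}$ is the infimum of $\Omega_\nu$ over all factorizations of $f$.

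| Method | Relation to Definition 3.1 |
|---|---|
| Weighted trace norm [5] | $k=p=2$, weights $\pi$ or $\hat\pi$ |
| Smoothed weighted trace norm [2] | $k=p=2$, weights $\pi^\sharp$ or $\hat\pi^\sharp$ |
| CP or DistMult with N3 [1] | $k=p=3$; the penalty is $\Omega_{\hat\pi}$ |
| ComplEx with N3 [1] | $k=p=3$; the norm is at most four times the penalty |
| Weighted tensor nuclear norm [1, 6] | $k=3$, $p=2$ |

For ComplEx, the real part of a product of three complex numbers is a sum of four real products. Each real factor is bounded by the corresponding modulus.

## 4. Generalization Bounds for Weighted Nuclear Norms

### 4.1 A PAC-Bayesian Approach for Deterministic Multilinear Scores

Let $\psi(\tau)=\min\{|\tau|,\tau^2\}$.

**Definition 4.1 (Scalar Sketch).** A $K$-sketch of a function $f$ on $T(U)$ is a random vector $Y\in\mathbb R^U$ such that, for all $v\in U$, $e\in T(U)$ and $\tau>0$,

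$$\mathbb E\prod_jY_{v_j}=f(e),\qquad \mathbb EY_v^2\le K,\qquad \mathbb E\,\psi\Big(\tau\prod_j(1+|Y_{v_j}|)\Big)\le K\tau^r.$$

A sketch is a random model of embedding dimension one. Adding Gaussian noise to it gives a posterior whose KL divergence from the standard Gaussian is $O(K|U|)$.

**Theorem 4.2 (PAC-Bayesian Bound on a Finite Set of Tuples).** Suppose that every $f\in\mathcal F$ has a $K$-sketch. For any $e_1,\dots,e_m\in T(U)$ and $\mathbf c\in\mathbb R^m$,

$$\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_t\sigma_tc_tf(e_t)\le(4^k+1)K\,|U|^\alpha\,\|\mathbf c\|_r.$$

The main technical step is to construct sketches with $K$ independent of the dimension.

**Theorem 4.3 (Sketches of Norm-Bounded Embeddings).** Let $\mathcal F(U)$ consist of the functions

$$f(e)=\sum_a\mu(a)\prod_jx_{v_j}(a),\qquad e\in T(U),$$

where $\mu$ is a probability vector of any finite length and $\sum_a\mu(a)|x_v(a)|^p\le1$ for all $v\in U$. If $p<k$, require also that $|x_v(a)|\le M$, and put $\kappa=M^{k-p}$. If $p\ge k$, put $\kappa=1$.

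For every $f\in\mathcal F(U)$, the function $f/\kappa$ is a sum of $k$ functions with $C$-sketches. Consequently,

$$\mathbb E_\sigma\sup_{f\in\mathcal F(U)}\sum_t\sigma_tc_tf(e_t)\le C\kappa\,|U|^\alpha\|\mathbf c\|_r.\tag{1}$$

To see the difficulty, take $p=k=3$. Sampling one coordinate $a\sim\mu$ preserves the scores in expectation. However, a product of three $L_3$ variables is merely integrable, which gives no rate. We instead sample a coordinate together with the scale of the *smallest* of its three factors. After division by that scale, one factor is bounded and the product has a weak $L_{3/2}$ tail. This gives $r=3/2$. Both theorems are proved in Appendix B.

### 4.2 Generalization Bounds

We use two assumptions.

- **A.1** Each $\ell(\cdot,y)$ is 1-Lipschitz and takes values in $[0,1]$.
- **A.2** The sample is i.i.d. from $\mathcal D$, or is drawn without replacement from a finite population on which $\mathcal D$ is uniform.

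**Theorem 4.4 (Bound with Standard Weights).** Let $p\ge2$, $\nu\in\{\pi,\hat\pi\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every tensor $f$ satisfies

$$|\mathcal L(f)-\widehat{\mathcal L}(f)|\le C\Big[B_f\Big(\frac Nm\Big)^{\alpha}\Big]^{1/s}+C\sqrt{\frac{\ln(4/\delta)}m},\qquad B_f=\max\{1,\|f\|_{p,\nu}\}.$$

**Theorem 4.5 (Bound with Smoothed Weights).** Let $p\ge k$, $\nu\in\{\pi,\hat\pi\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every tensor $f$ satisfies

$$|\mathcal L(f)-\widehat{\mathcal L}(f)|\le CB_f\Big(\frac nm\Big)^{\alpha}+C\sqrt{\frac{\ln(4/\delta)}m},\qquad B_f=\max\{1,\|f\|_{p,\nu^\sharp}\}.$$

For $p=k$, the leading terms are $(B_f^kn/m)^{1/(k+1)}$ and $(B_f^kn/m)^{1/k}$, respectively. Applying the theorems to $f/\gamma$ with the ramp loss gives $\gamma$-margin bounds for triplet classification.

A weighted norm controls the embeddings only on average, whereas (1) needs a bound for each one. We therefore cover the possible lists of embedding norms. Only $e^{O(n)}$ lists are needed. Since the loss is bounded, a union bound over them adds just $O(\sqrt{n/m})$. The proofs are in Appendix C.

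**Corollary 4.6 (N3 Training).** Fix a set $\mathcal U$ of embeddings and $\lambda\in(0,1]$. If $\hat u$ minimizes $\widehat{\mathcal L}(f_u)+\lambda\Omega_{\hat\pi}(u)$ over $\mathcal U$, then

$$\mathbb E\,\mathcal L(f_{\hat u})\le\inf_{u\in\mathcal U}\{\mathcal L(f_u)+\lambda\Omega_\pi(u)\}+C\Big(\lambda+\frac n{\lambda^km}\Big).$$

In particular, let $B\ge1$, $m\ge n$ and $\lambda=(n/(Bm))^{1/(k+1)}$. Then the excess risk over all $u\in\mathcal U$ with $\Omega_\pi(u)\le B$ is at most $C(B^kn/m)^{1/(k+1)}$.

The set $\mathcal U$ may impose any dimension limit or parameter sharing.

**Corollary 4.7 (The Question of Foygel et al.).** Let $k=2$ and $B\ge1$. If $\hat f$ minimizes $\widehat{\mathcal L}$ subject to $\|f\|_{2,\hat\pi^\sharp}\le B$, then

$$\mathbb E\,\mathcal L(\hat f)\le\inf_{\|f\|_{2,\pi^\sharp}\le B}\mathcal L(f)+CB\sqrt{n/m}.$$

For the unbounded loss $|f(e)-y|$ and $B=1$, a minimizer can have constant excess risk with $m\asymp n\log n$ i.i.d. samples.

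The corollaries are proved in Appendix D.

## 5. Matching Lower Bounds

Take i.i.d. samples and the loss $\ell(z,y)=\min\{1,|z-y|\}$. Let $m^*(B,\varepsilon)$ be the least $m$ for which some learner guarantees

$$\mathbb E\,\mathcal L(\hat f)\le\inf_{\|f\|_{p,\pi}\le B}\mathcal L(f)+\varepsilon\quad\text{for every }\mathcal D.$$

The learner may be randomized, may output any tensor, and is told the distribution of $e$. Define $m^\sharp(B,\varepsilon)$ in the same way with $\pi^\sharp$.

**Theorem 5.1 (Sample Complexity).** Let $p\ge2$, $B\ge1$, $0<\varepsilon\le1/8$ and $\Gamma=(B/\varepsilon^s)^{1/\alpha}$.

1. If $p\ge k$ and every $n_j\ge\Gamma+1$, then $m^*\asymp n\Gamma$ and $m^\sharp\asymp n(B/\varepsilon)^{1/\alpha}$.
2. If $k-1<p<k$ and every $n_j=q+1$ with $q^{p+1-k}\ge\Gamma$, then $m^*\asymp n^{k+1-p}\,\Gamma$.
3. If $p\le k-1$ and every $n_j=q+1\ge2$, then $m^*\ge cn^2$.

The proof is in Appendix E. For triplets, Theorems 4.4 and 5.1 give the following orders.

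| Exponent | Standard weights | Smoothed weights |
|---|---|---|
| $p=2$ | $n^2$ for fixed $B,\varepsilon$ | not treated |
| $2<p<3$ | $n^{4-p}B^p/\varepsilon^4$ | not treated |
| $p=3$ (N3) | $nB^3/\varepsilon^4$ | $nB^3/\varepsilon^3$ |
| $3\le p\le4$ | $n(B^p/\varepsilon^{p+1})^{1/(p-2)}$ | $n(B/\varepsilon)^{p/(p-2)}$ |
| $4\le p\le6$ | $nB^2/\varepsilon^{1+6/p}$ | $nB^2/\varepsilon^2$ |
| $p\ge6$ | $nB^2/\varepsilon^2$ | $nB^2/\varepsilon^2$ |

The norm increases with $p$. Thus N3 has the largest unit ball in this family that is always learnable from a constant number of observations per index. The choice $p=3$ was made in [1] because it makes the penalty separable, and it turns out to be the statistical threshold as well. The lower bound for N3 needs only $O(B^3/\varepsilon^4)$ relations, however many entities there are.

## 6. Related Work and Discussion

The weighted trace norm is due to Salakhutdinov and Srebro [5], and the closest analysis is [2]. Besides the smoothed bounds discussed above, that paper proves the rate $(B^2n\log n/m)^{1/3}$ for unsmoothed true weights. Theorem 4.4 removes this logarithm too and allows empirical weights. Using a bounded loss to discard troublesome entries goes back to [2, 7]. Ledent and Alves [8] treat Schatten quasi-norms of matrices, with logarithmic factors.

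For third-order tensors, Yuan and Zhang [6] show that nuclear 2-norm minimization recovers incoherent tensors of bounded rank from about $n^{3/2}$ uniform samples. Our $n^2$ lower bound concerns the whole norm ball under dependent indices. Ghadermarzy, Plan and Yılmaz [9] obtain the rate $B\sqrt{n/m}$ for the atomic norm generated by rank-one sign tensors, which is the case $p=\infty$. Theorem 4.4 extends that rate to the larger balls with $p\ge2k$.

The perturbation method of [3] builds on [10, 11]. The bounds in [3] involve layer dimensions and Frobenius norms, and do not address weighted nuclear norms. PAC-Bayesian bounds for multilinear processes with Gaussian posteriors appear in Zhivotovskiy [12] and Aden-Ali [13]. Theorem 4.2 is a heavy-tailed version of their argument. Our sketch uses three familiar devices: dyadic level sets as in [14], coordinated sampling by magnitude as in [15], and random signs as in [16]. What we add is their combination into the dimension-free Theorem 4.3, and the passage from that theorem to sharp rates.

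Bounds on injective norms of random tensors [13, 17, 18, 19] control the linear Rademacher complexity of nuclear norm balls. That quantity alone cannot give Theorem 4.4. When $p=k$, a tuple whose indices each occur once can receive the score $\pm m$ at unit empirical norm. The normalized Rademacher complexity of the unit ball is then at least one.

## 7. Conclusion and Future Work

We determined the distribution-free sample complexity of N3, of the weighted trace norm, and of every weighted nuclear $p$-norm with $p\ge2$ and $p>k-1$. For $2\le p\le k-1$ we proved that it is superlinear, but our upper and lower bounds do not match in all parameters.

The results concern bounded losses of a single score. They do not cover the softmax over all entities used in the experiments of [1]. They also say nothing about the cost of optimization, for which barriers are expected [20].

## Appendix A. Standard Tools

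Write $P$ and $\hat P$ for expectation under $\mathcal D$ and for the sample average. We use the following facts (see [21]).

**(T1) Change of measure.** If $\phi$ is $\mathcal Q$-integrable, then $\mathbb E_{\mathcal Q}\phi\le D_{KL}(\mathcal Q\|\mathcal P)+\ln\mathbb E_{\mathcal P}e^\phi$.

**(T2) Symmetrization and bounded differences.** Let $\mathcal H$ be a fixed class of $[0,1]$-valued functions. Let $R=\mathbb E\sup_{h\in\mathcal H}\sum_t\sigma_th(e_t,y_t)$, computed for an i.i.d. sample. Then

$$\Pr\Big[\sup_{h}|Ph-\hat Ph|>2R/m+u\Big]\le2e^{-2mu^2}.$$

**(T3) Lower tail.** For a fixed event $E$, we have $\Pr[P(E)>2\hat P(E)+2u]\le e^{-mu}$. This follows from $\mathbb Ee^{-m\hat P(E)}\le e^{-mP(E)/2}$.

**(T4) Contraction.** If the $\phi_t$ are 1-Lipschitz, then $\mathbb E_\sigma\sup_f\sum_t\sigma_t\phi_t(f(e_t))\le\mathbb E_\sigma\sup_f\sum_t\sigma_tf(e_t)$.

The expectation of a convex function of the vector of sample counts is no larger without replacement than with replacement ([22, Theorem 4]; see [23] for the vector form). Both (T2) and (T3) are proved by bounding exponential moments that are such functions. They therefore hold under either sampling model in A.2, with the same i.i.d. quantity $R$.

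The function $\psi$ increases with $|\tau|$ and satisfies

$$\ln\cosh\tau\le\psi(\tau)\le|\tau|^r,\qquad \psi(b\tau)\le b^2\psi(\tau)\quad(b\ge1).\tag{2}$$

## Appendix B. Proofs of Theorems 4.2 and 4.3

### B.1 Proof of Theorem 4.2

Assume $\mathbf c\ne0$. Let the prior be $\mathcal P=\mathcal N(0,I_U)$. Given $f$ with sketch $Y$, let the posterior $\mathcal Q_f$ be the law of $Y+g$, where $g\sim\mathcal P$ is independent of $Y$. By convexity of the KL divergence,

$$D_{KL}(\mathcal Q_f\|\mathcal P)\le\tfrac12\mathbb E\|Y\|_2^2\le\tfrac12K|U|.$$

For $w\in\mathbb R^U$, put $\xi_t(w)=\prod_{v\in e_t}w_v$. The indices of a tuple are distinct, so $\mathbb E_{\mathcal Q_f}\xi_t=f(e_t)$. We have $|Y_v+g_v|\le(1+|Y_v|)(1+|g_v|)$ and $\mathbb E(1+|g_v|)^2\le4$. Hence (2) gives

$$\mathbb E_{\mathcal Q_f}\ln\cosh(\tau\xi_t)\le4^kK|\tau|^r.$$

For $\lambda>0$, let $\phi_\sigma=\sum_t[\lambda\sigma_tc_t\xi_t-\ln\cosh(\lambda c_t\xi_t)]$. By (T1), for all $f$ and $\sigma$,

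$$\lambda\sum_t\sigma_tc_tf(e_t)\le\tfrac12K|U|+4^kK\lambda^r\|\mathbf c\|_r^r+\ln\mathbb E_{\mathcal P}e^{\phi_\sigma}.$$

The last term does not depend on $f$. Since $\mathbb E_\sigma e^{\phi_\sigma(w)}=1$ for every $w$, its expectation over $\sigma$ is at most zero by Jensen's inequality. Taking $\lambda=|U|^{1/r}/\|\mathbf c\|_r$ completes the proof. ∎

### B.2 A Poisson Sketch

**Lemma B.1.** Let $\omega$ range over a finite set of atoms with weights $w_\omega\ge0$. Suppose that real numbers $z_v(\omega)$ satisfy:

- (a) $\sum_\omega w_\omega z_v(\omega)^2\le K$ for all $v$;
- (b) $\sum_{\omega:|z_v(\omega)|>2}w_\omega\,\psi(\tau|z_v(\omega)|^{k-1})\le K\tau^r$ for all $v$ and $\tau>0$;
- (c) there is a mode in which $|z_v(\omega)|\le2$ for all $v$ and $\omega$.

Then $e\mapsto\sum_\omega w_\omega\prod_jz_{v_j}(\omega)$ has a $K'$-sketch, where $K'$ depends only on $K$ and $k$.

*Proof.* Independently for each atom, take $\mathrm{Poisson}(w_\omega)$ copies. Give each copy an independent vector $\chi\in\{\pm1\}^k$, uniform subject to $\prod_j\chi_j=1$. Define

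$$Y_v=\sum_{\text{copies }(\omega,\chi)}\chi_jz_v(\omega),\qquad v\in V_j.$$

The product of the $\chi_j$ over a nonempty proper subset of the modes has mean zero. In the expansion of $\mathbb E\prod_jY_{v_j}$, the only surviving terms therefore take all $k$ factors from one copy. This gives the required mean. Similarly, $\mathbb EY_v^2=\sum_\omega w_\omega z_v(\omega)^2\le K$.

For the tail condition, fix $e$ and put $Z(\omega)=\max_j|z_{v_j}(\omega)|$. Call an atom large if $Z(\omega)>2$ and small otherwise. Write $Y=Y'+Y''$ for the independent contributions of small and large atoms. Put

$$G=\prod_j(1+|Y'_{v_j}|),\qquad H=\prod_j(1+|Y''_{v_j}|).$$

By (2) and independence,

$$\mathbb E\,\psi\Big(\tau\prod_j(1+|Y_{v_j}|)\Big)\le\mathbb EG^2\cdot\mathbb E\,\psi(\tau H).$$

Since $\cosh z-1\le z^2$ for $|z|\le2$,

$$\mathbb Ee^{\pm Y'_{v_j}}=\exp\Big(\sum_{\omega\text{ small}}w_\omega(\cosh z_{v_j}(\omega)-1)\Big)\le e^K.$$

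By Hölder's inequality, $\mathbb EG^2$ is bounded in terms of $K$ and $k$.

The number $J$ of large copies is Poisson, with mean at most $kK/4$ by (a). If $J=0$, then $H=1$. Otherwise let $Z_*$ be the largest value of $Z$ among these copies. By (c),

$$H\le(1+2J)(1+JZ_*)^{k-1}\le(3J)^kZ_*^{k-1}.$$

In both cases,

$$\psi(\tau H)\le\psi(\tau)+(3J)^{2k}\sum_{\text{large copies}}\psi(\tau Z^{k-1}).$$

Given $J$, the large copies are i.i.d. with law proportional to $w$. The Poisson identity $\mathbb E[J\phi(J)]=\mathbb EJ\cdot\mathbb E\phi(J+1)$ then yields

$$\mathbb E\,\psi(\tau H)\le\tau^r+\mathbb E(3J+3)^{2k}\sum_{\omega\text{ large}}w_\omega\psi(\tau Z(\omega)^{k-1}).$$

By (b), the last sum is at most $kK\tau^r$. ∎

### B.3 Proof of Theorem 4.3

It suffices to write $f/\kappa$ as a sum of at most $k$ functions satisfying Lemma B.1 with $K=C$. Inequality (1) then follows by applying Theorem 4.2 to each summand.

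When $p=k$, let $M>0$ be any bound on the numbers $|x_v(a)|$. When $p>k$, put $M=1$; it is not used as a bound in that case. In all cases $\kappa=M^{k-p}$.

**The case $p=2$.** Use the atoms $a$, with $w_a=M^2\mu(a)$ and $z_v(a)=x_v(a)/M$. They represent $M^{2-k}f$. Condition (a) holds with $K=1$. Conditions (b) and (c) hold because $|z_v|\le1$.

**The decomposition for $p>2$.** If $p\le k$, define the level of a number by $\iota(x)=\lfloor\log_2|x|\rfloor$, with $\iota(0)=-\infty$. If $p>k$, use the maximum of this quantity and zero. The atoms are the pairs $(a,i)$, where $i$ ranges over the finite levels that occur. Set

$$w_{a,i}=\mu(a)2^{ip},\qquad\theta_i=(2^i/M)^{(k-p)/(k-1)}.$$

For each $h\in\{1,\dots,k\}$ and $v\in V_j$, define

$$z_v^h(a,i)=2^{-i}x_v(a)\times\begin{cases}\theta_i\,\mathbf 1[\iota(x_v(a))>i],&j<h,\\ \mathbf 1[\iota(x_v(a))=i],&j=h,\\ \theta_i\,\mathbf 1[\iota(x_v(a))\ge i],&j>h.\end{cases}$$

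Suppose that $\prod_jx_{v_j}(a)\ne0$. Then exactly one pair $(h,i)$ makes all the indicators equal to one: $i$ is the minimum level, and $h$ is the first mode attaining it. Since $w_{a,i}2^{-ik}\theta_i^{k-1}=\mu(a)/\kappa$,

$$\frac{f(e)}\kappa=\sum_{h=1}^k\sum_{a,i}w_{a,i}\prod_jz^h_{v_j}(a,i).$$

Condition (c) holds in mode $h$. To check (a) and (b), fix $h$ and $v$ and write $z=z_v^h$.

**The case $2<p\le k$.** On atoms with $z\ne0$, put $\zeta=2^{-i}|x_v(a)|$, so that $\zeta\ge1$. Put $\zeta=0$ elsewhere. Summing a geometric series gives, for $u>0$,

$$w\{\zeta\ge u\}\le\sum_a\mu(a)\sum_{i:\,2^i\le|x_v(a)|/u}2^{ip}\le2u^{-p}.\tag{3}$$

In mode $h$ we have $|z|=\zeta$. In the other modes, $|x_v(a)|\le M$ implies $\theta_i\le\zeta^{-(k-p)/(k-1)}$ wherever $z\neq0$. Hence $|z|^{k-1}\le\zeta^{p-1}$ there, and in particular $|z|\le\zeta$. By (3),

$$\sum wz^2\le2+\int_1^\infty4u^{1-p}\,du\le C,$$

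which is (a).

Condition (b) is vacuous in mode $h$. For the other modes, recall that $r=p/(p-1)\in(1,2)$. By (3), $w\{\tau\zeta^{p-1}\ge u\}\le2(\tau/u)^r$. Therefore

$$\sum w\,\psi(\tau\zeta^{p-1})\le2\tau^r\int_0^\infty\psi'(u)u^{-r}du=2\tau^r\Big(\frac2{2-r}+\frac1{r-1}\Big),$$

which gives (b).

**The case $p>k$.** The atoms with $i=0$ have total weight at most one. For $i\ge1$, $z\ne0$ requires $2^i\le|x_v(a)|$. The same geometric sum as in (3) gives $w\{z\ne0\}\le3$.

In mode $h$ we have $\sum w|z|^p\le1$. In the other modes, $\sum w|z|^p\le\sum_{i\ge0}\theta_i^p\le C$. Condition (a) follows from $z^2\le\mathbf 1[z\ne0]+|z|^p$. For $|z|>2$ we have

$$\psi(\tau|z|^{k-1})\le\tau^r|z|^{(k-1)r}\le\tau^r|z|^p,$$

which gives (b). ∎

## Appendix C. Proofs of Theorems 4.4 and 4.5

We prove both theorems together, calling them the standard and the smoothed case. First fix $B\ge1$ and consider the tensors of norm less than $B$. Put

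$$\varepsilon=\sqrt{\frac{\ln(4/\delta)}m}+\begin{cases}[B(N/m)^\alpha]^{1/s}&\text{(standard)},\\ B(n/m)^\alpha&\text{(smoothed)}.\end{cases}$$

We show that, with probability at least $1-\delta$, all of these tensors have generalization error at most $C\varepsilon$. We may assume $\varepsilon\le1$. The second summand is then at least $\sqrt{n/m}$, because $\alpha\le1/2$ and $s\ge1$. Hence

$$m\varepsilon^2\ge n+\ln(4/\delta).\tag{4}$$

**Step 1: Comparing the weights.** Apply (T3) to every nonempty subset of every mode. Apply (T2) to the indicator of each set $T(U)$; for a single function $R=0$. By (4) and union bounds, the following hold with probability at least $1-\delta/2$, for all $W,U\subseteq V$:

$$\pi(W)\le2\nu(W)+2k\varepsilon^2,\qquad|P(T(U))-\hat P(T(U))|\le\varepsilon.\tag{5}$$

We work on this event.

**Step 2: Removing indices of small total weight.** Let $\nu'=\nu$ in the standard case and $\nu'=\nu^\sharp$ in the smoothed case. Then $\nu\le2\nu'$.

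Take $f$ with $\|f\|_{p,\nu'}<B$ and a factorization of cost at most $B$. Discard the terms of cost zero, which vanish on tuples whose indices all have positive weight. Normalize the remaining terms. On such tuples we obtain

$$f(e)=B\sum_a\mu(a)\prod_jx_{v_j}(a),\qquad\sum_{v\in V_j}\nu'(v)|x_v(a)|^p\le1\quad\text{for all }a,j,$$

where $\mu$ is a probability vector.

Put $b_v=\sum_a\mu(a)|x_v(a)|^p$. Then $\sum_v\nu(v)b_v\le2k$. In the smoothed case we also have $\sum_vb_v\le2n$. Define

$$U=\{v:\ \nu(v)\ge\varepsilon/n,\ b_v\le1/\varepsilon\}.$$

For $v\in U$ we have $|x_v(a)|^p\le2n/\varepsilon$, and almost surely $\pi(v)>0$. By Markov's inequality, $\nu(V\setminus U)\le(2k+1)\varepsilon$. Thus (5) implies

$$P(e\notin T(U))\le C\varepsilon,\qquad\hat P(e\notin T(U))\le C\varepsilon.\tag{6}$$

It also implies

$$\sum_{v\in U}\pi(v)b_v=\int_0^{1/\varepsilon}\pi\{v\in U:b_v>u\}\,du\le4k+2k\varepsilon\le6k.$$

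**Step 3: Covering the embedding norms.** For $v\in U$, define $l_v$ and $\beta_v$ as follows.

- In the standard case, $l_v=\lceil n\pi(v)\max\{1,b_v\}\rceil$ and $\beta_v=\min\{1/\varepsilon,\ l_v/(n\pi(v))\}$.
- In the smoothed case, $l_v=\lceil\max\{1,b_v\}\rceil$ and $\beta_v=l_v$.

Put $l_v=0$ outside $U$. In both cases $\beta_v\ge b_v$ and $\sum_vl_v\le8kn$. Moreover,

$$\beta_v\ge1,\qquad\sum_{v\in U}\pi(v)\beta_v\le8k,\qquad\begin{cases}\max_v\beta_v\le1/\varepsilon&\text{(standard)},\\ \sum_v\beta_v\le3n&\text{(smoothed)}.\end{cases}\tag{7}$$

The vector $l$ determines $(U,\beta)$ without reference to the sample. Call $(U,\beta)$ a *profile* if it satisfies (7) and is determined in this way by a nonnegative integer vector with sum at most $8kn$. The family of profiles is deterministic. Its size is at most $\binom{8kn+n}n\le2^{9kn}$.

For a profile, let $\mathcal G(U,\beta)$ be the class of functions $B\sum_a\mu(a)\prod_jx_{v_j}(a)$ on $T(U)$ with

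$$\sum_a\mu(a)|x_v(a)|^p\le\beta_v,\qquad|x_v(a)|^p\le2n/\varepsilon\qquad(v\in U).$$

The restriction of $f$ to $T(U)$ belongs to the class of its profile.

**Step 4: The complexity of one profile.** Fix a profile. For an i.i.d. sample, let

$$R=\mathbb E\sup_{g\in\mathcal G(U,\beta)}\sum_{t:\,e_t\in T(U)}\sigma_tg(e_t).$$

We claim that $R\le Cm\varepsilon$. Put $\beta(e)=\max_j\beta_{v_j}$ on $T(U)$ and $\beta(e)=0$ elsewhere. By (7), $\mathbb E\beta(e)\le8k$. In each case below we apply (1) conditionally on the sample and then use Jensen's inequality.

*Standard case, $p\ge k$.* Divide each $x_v$ by $\beta_v^{1/p}$ and take $c_t=\prod_{v\in e_t}\beta_v^{1/p}\le\beta(e_t)^{k/p}$. Since $1\le\beta(e)\le1/\varepsilon$ on $T(U)$,

$$\mathbb E\beta(e)^{kr/p}\le8k\,\varepsilon^{-(kr/p-1)_+}.$$

Also $(k/p-1/r)_+=s-1$. Therefore

$$R\le CBn^\alpha m^{1-\alpha}\varepsilon^{1-s}\le Cm\varepsilon.$$

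*Standard case, $p<k$.* Group the tuples by the integer $i\ge0$ with $2^{i-1}<\beta(e_t)\le2^i$. Only groups with $2^i<2/\varepsilon$ occur, and group $i$ has expected size at most $16km2^{-i}$.

In group $i$, keep the indices with $\beta_v\le2^i$ and divide their embeddings by $2^{i/p}$. Apply (1) with $c_t=2^{ik/p}$ and $M^p=2n/(\varepsilon2^i)$. The group contributes at most

$$CB\,2^{ik/p}\Big(\frac n{\varepsilon2^i}\Big)^{(k-p)/p}n^\alpha(m2^{-i})^{1-\alpha}=CB\Big(\frac n\varepsilon\Big)^{(k-p)/p}n^\alpha m^{1-\alpha}2^{i\alpha}.$$

Here $\alpha=1/p$ and $s=(k+1)/p$. Summing over $i$ gives

$$R\le CBN^\alpha m^{1-\alpha}\varepsilon^{1-s}\le Cm\varepsilon.$$

*Smoothed case.* Now group the tuples by their smallest bound. For $i\ge0$, let

$$I_i=\{t:\ e_t\in T(U),\ 2^i\le\min_{v\in e_t}\beta_v<2^{i+1}\},\qquad U_i=\{v\in U:\beta_v\ge2^i\}.$$

The tuples of $I_i$ lie in $T(U_i)$, and $\sum_i2^i|U_i|\le2\sum_v\beta_v\le6n$.

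Use the same $c_t$ as in the first case. Since $1/p\le\alpha$ and $(k-1)r\le p$, every $t\in I_i$ satisfies

$$c_t^r\le2^{(i+1)r/p}\beta(e_t)^{(k-1)r/p}\le2^{(i+1)\alpha r}\beta(e_t).$$

Apply (1) on each $U_i$, and then Hölder's inequality over $i$:

$$R\le CB\,\mathbb E\sum_i(2^i|U_i|)^\alpha\Big(\sum_{t\in I_i}\beta(e_t)\Big)^{1-\alpha}\le CB(6n)^\alpha(8km)^{1-\alpha}\le Cm\varepsilon.$$

This proves the claim.

**Step 5: Union bounds.** For each profile, apply (T2) with $u=3k\varepsilon$ to the functions $\ell(g(e),y)\mathbf 1[e\in T(U)]$, where $g\in\mathcal G(U,\beta)$. By (T4) and Step 4, their deviations are at most $C\varepsilon$. By (4), the total failure probability is at most

$$2\cdot2^{9kn}e^{-18k^2m\varepsilon^2}\le\delta/2.$$

By (6), the tuples outside $T(U)$ add at most $C\varepsilon$. This proves the bound for fixed $B$.

Finally, apply that bound with $B=2^h$ and failure probability $\delta2^{-h}$ for every integer $h\ge1$. For each $f$, choose $h$ with $B_f<2^h\le2B_f$. The confidence term grows by at most $C\sqrt{h/m}$. This is absorbed by the leading term, because $\sqrt h\le C2^{h/s}\le C2^h$ and $m^{-1/2}\le m^{-\alpha}\le m^{-\alpha/s}$. ∎

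## Appendix D. Proofs of Corollaries 4.6 and 4.7

**Corollary 4.6.** By the weighted AM–GM inequality,

$$C(B_f^kn/m)^{1/(k+1)}\le\lambda B_f+C'n/(\lambda^km).$$

Also $B_{f_u}\le1+\Omega_{\hat\pi}(u)$. Integrating the tail bound of Theorem 4.4 with $p=k$ gives

$$\mathbb E\sup_u\big[\mathcal L(f_u)-\widehat{\mathcal L}(f_u)-\lambda\Omega_{\hat\pi}(u)\big]\le\lambda+\frac{Cn}{\lambda^km}+\frac C{\sqrt m}.$$

The last term is absorbed because $m^{-1/2}\le\lambda+1/(\lambda m)$. Now compare the objective at $\hat u$ with its value at any fixed $u$, and use $\mathbb E\Omega_{\hat\pi}(u)=\Omega_\pi(u)$. ∎

**Corollary 4.7.** Fix $f$ with $\|f\|_{2,\pi^\sharp}\le B$. The singular value decomposition of the weighted matrix gives $f=f_u$, where $b_v=\|u_v\|_2^2$ satisfies $\sum_{v\in V_j}\pi^\sharp(v)b_v\le B$ for $j=1,2$.

Put $W=\Omega_{\hat\pi^\sharp}(u)$. Then $\|f\|_{2,\hat\pi^\sharp}\le W$, $\hat P|f|\le2W$ and $\mathbb EW\le B$. Up to an additive constant, $W$ is the sample mean of $(b_{v_1}+b_{v_2})/4$. This variable lies in $[0,nB/2]$ and has mean at most $B$. Hence $\operatorname{Var}W\le nB^2/m$, and

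$$\mathbb E(W-B)_+\le B\sqrt{n/m}.$$

The matrix $\min\{1,B/W\}f$ is feasible. By the Lipschitz property,

$$\widehat{\mathcal L}(\hat f)\le\widehat{\mathcal L}(f)+2(W-B)_+.$$

Taking expectations and applying Theorem 4.5 proves the first claim.

For the second, sample uniformly from the diagonal of a $q\times q$ matrix with all labels zero. If $m\le\frac12q\ln q$, some diagonal entry is unobserved with probability tending to one. Consider the matrix equal to $2q$ at that entry and zero elsewhere. It has smoothed empirical norm one, empirical loss zero, and expected absolute loss two. ∎

## Appendix E. Proof of Theorem 5.1

The upper bounds follow from Theorems 4.4 and 4.5 by empirical risk minimization over the norm ball. We prove the lower bounds.

**A testing bound.** Reserve one index in each mode to form a dummy tuple, with label zero and probability $1-\eta$. Spread the remaining probability $\eta$ uniformly over a set $E$ of $J$ tuples that avoid the reserved indices. Assign fixed labels $\pm\gamma$ to these tuples by independent fair signs, where $\gamma\le1$.

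If $m\le J/(2\eta)$, each tuple of $E$ is unobserved with probability at least $1/2$. On an unobserved tuple, every prediction has expected loss at least $\gamma/2$. Every learner therefore has expected loss at least $\eta\gamma/4$ for some labeling. Consequently, if $\eta\gamma\ge8\varepsilon$ and every labeling is realized by a tensor of norm at most $B$, then

$$m^*>J/(2\eta).\tag{8}$$

Assume that mode $k$ is the largest, and put $q=n_k-1\ge n/(2k)$. We use two choices of $E$. In both, all factors vanish outside the indices used by $E$.

**Fibers.** Take a biregular bipartite graph between $\{1,\dots,L\}$ and $\{1,\dots,q\}$ with left degree $d$. Let $E$ consist of the tuples $(i,\dots,i,t)$ for its edges $(i,t)$, so that $J=Ld$. Use one rank-one term for each $i$, with the indicator of $i$ in the first $k-1$ modes and the labels in the last. Every labeling is then realized with norm at most

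$$L\gamma\Big(\frac\eta L\Big)^{(k-1)/p}\Big(\frac{\eta d}q\Big)^{1/p}=\gamma\eta^{k/p}L^{1-(k-1)/p}(d/q)^{1/p}.\tag{9}$$

**A matrix slice.** Let $E$ consist of the tuples $(i,1,\dots,1,t)$ with $i\le L$ and $t\le q$, so that $J=Lq$. Let $\xi$ be uniform on $\{\pm1\}^L$ and put $\rho=\mathbb E|\sum_i\xi_i|/L$. Comparing second and fourth moments gives $\rho\ge(3L)^{-1/2}$. By symmetry, every sign matrix with columns $y_t$ satisfies

$$y_{it}=\rho^{-1}\,\mathbb E\big[\xi_i\operatorname{sgn}\langle\xi,y_t\rangle\big].$$

All factors in this representation are bounded by one. Every labeling is therefore realized with norm at most

$$\gamma\eta^{k/p}\sqrt{3L}.\tag{10}$$

**Part 1.** If $\alpha<1/2$, use (9) with $d=q$. If $\alpha=1/2$, use (10). In either case $J=Lq$ and the norm is at most $\gamma\eta^{k/p}(3L)^\alpha$. When $L=1$, it is at most $\gamma\eta^{k/p}\le1$. Put

$$X=\big(B/(\gamma\eta^{k/p})\big)^{1/\alpha},\qquad L=\max\{1,\lfloor X/3\rfloor\}\ge X/6.$$

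The norm is then at most $B$. We take $(\eta,\gamma)=(8\varepsilon,1)$ or $(1,8\varepsilon)$. For both choices $L\le\Gamma$, so the construction fits in the modes. By (8), they give respectively

$$m^*\ge cn\big(B/\varepsilon^{\alpha+k/p}\big)^{1/\alpha},\qquad m^*\ge cn(B/\varepsilon)^{1/\alpha}.$$

The larger of these is $cn\Gamma$.

When $\eta=1$, each marginal is uniform on its support, so $\pi^\sharp\le\pi$ on that support. The second bound therefore holds for $m^\sharp$ as well.

**Part 2.** Use (9) with $L=q$, $\gamma=1$, $\eta=8\varepsilon$, and a cyclic bipartite graph of degree

$$d=\lfloor B^pq^{k-p}\eta^{-k}\rfloor.$$

Here $\Gamma=B^p/\varepsilon^{k+1}$, so the assumption on $q$ ensures $1\le d\le q$. The norm is at most $B$. By (8),

$$m^*\ge c\,q^{k+1-p}B^p/\varepsilon^{k+1}.$$

**Part 3.** Use (9) with $L=d=q$ and $\eta=\gamma=1$. The norm is at most $q^{1-(k-1)/p}\le1$. By (8), $m^*>q^2/2$. ∎
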